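\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{operation}[theorem]{Operation}
\newcommand{\pow}[1]{\mathcal{P}(#1)}
\newcommand{\marg}[2]{{#1}^{\bigtriangledown #2}}
\newcommand{\pd}[3]{\##1(#2\mid #3)}
\newcommand{\Ftwo}{\mathbb{F}_2}
\newcommand{\Ent}{\mathbf{H}}
\newcommand{\sep}{\par\noindent\rule{\textwidth}{.4pt}\par}

\title{The Optimal Time-Space Tradeoff for Multiplying\\ Read-Only Potentials at a Junction Tree Vertex}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
To send a message from a junction tree vertex with $n$ boolean variables, the standard architectures form the $2^n$ entries of a product of $k$ potentials. Pasteris's ARCH-1 does this in time $O(k2^n)$ with constant auxiliary space. ARCH-2 takes time nearly linear in $2^n$ plus the input size, but its auxiliary space can be as large as the input. We determine the tradeoff between these two points, up to factors polynomial in $n$, when $k\le 2^{O(n)}$, the output is write-only, and each potential is stored read-only in a format of the algorithm's choice. For every list of scope sizes and every workspace $S$, an explicit formula gives a time that is achievable for all scopes of those sizes and cannot be beaten for almost all of them. The lower bound is unconditional and allows randomisation and constant relative error. For example, with $2^{\Theta(n)}$ random scopes of size $n/2$ and $n^{\omega(1)}\le S\le 2^{o(n)}$, the optimal time is $k2^n/S^{\gamma+o(1)}$, where $\gamma=1/\log_2\varphi-1=0.4404\ldots$ and $\varphi$ is the golden ratio. The matching algorithm stores a p-dual that has been computed only part of the way. When there is one potential on every subset of the vertex, we also determine the tradeoff for plain tables, and show that they lower the exponent from $0.4404\ldots$ to $0.4150\ldots$.
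\end{abstract}

\section{Introduction}
A vertex of a junction tree sends a message by multiplying the potentials it holds and marginalising the result. Suppose that the vertex has $n$ boolean variables and holds $k$ potentials, whose tables have $N$ entries in all. The Shafer-Shenoy \cite{SS} and Hugin \cite{JLO} architectures spend $\Theta(k2^n)$ operations on this product, which is expensive at a large vertex of high degree. Pasteris \cite{Pas} gave two architectures for such vertices. ARCH-1 forms the entries of the product one at a time, in time $\Theta(k2^n)$ and constant auxiliary space. ARCH-2 uses a multiplicative M\"obius transform, the p-dual, to reduce the time to $O(n(2^n+N))$, with auxiliary space $O(nN)$. This leaves open whether the speed of ARCH-2 is possible in the auxiliary space of ARCH-1, and what an intermediate amount of space can achieve.

We answer both questions for algorithms that output the product from read-only inputs. Each potential may be stored in any format that depends on that potential and the scopes alone. This is natural in message passing, since a neighbour can encode its own message as it likes but does not see the other messages. For $k\le 2^{O(n)}$ we show that the worst-case time with workspace $S$ is
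\[
2^n+N+\tau(S),
\]
up to factors polynomial in $n$ in both time and space. Here $\tau$ is an explicit function of $S$, $n$ and the sizes of the scopes. The upper bound holds for all scopes. The lower bound holds whenever the scopes are evenly spread, as almost all are, and it makes no assumption on the operations that the algorithm uses.

Three consequences show how far the results of \cite{Pas} can be improved in this model. First, for exponentially many spread scopes of size $\delta n$, polynomial workspace forces time $k2^n/n^{O(1)}$, so ARCH-1 is essentially optimal there. Second, for the same scopes a superpolynomial but subexponential workspace $S$ saves exactly a factor $S^{\beta-1+o(1)}$, where $2^{1/\beta}=1+\delta^{1/\beta}$. Third, there are inputs with $N=2^n$ on which the speed of ARCH-2 needs workspace $2^{(1-\epsilon)n}$, for any fixed $\epsilon>0$.

Many inference algorithms trade time for space, among them nested junction trees \cite{Kj} and recursive conditioning \cite{Dar}. Deeds, Merkl, Pichler and Suciu \cite{DMPS} compare such methods for sum-product queries. Their results are upper bounds, and they observe that the known space lower bounds do not apply to their queries. The algorithms closest to ours, besides ARCH-2, are the linear-space zeta transform of Bj\"orklund, Husfeldt, Kaski and Koivisto \cite{BHKK}, which works on one subcube at a time, and Dinur's memory-efficient M\"obius transform \cite{Din}, which evaluates a low-degree polynomial by depth-first restriction. We use the same kind of recursion. What we add is that coefficients of different orders are fetched at different depths, and this changes the exponent.

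The lower bound follows the method of Borodin and Cook \cite{BC}. For linear maps, its standard form is due to Abrahamson \cite{Abr}; see \cite{BKW,BHK} for recent quantum versions. That form counts reads of individual input entries, and asks that a block of outputs retain rank proportional to its size. We need two changes. A probe may now reveal any function of a whole potential, so we work with rectangles, as in the two-party tradeoffs of Beame, Tompa and Yan \cite{BTY}. Also, the tight bound comes from blocks in which only a polynomially small fraction of the rank is expensive to learn. An entropy inequality, Lemma \ref{lem:rect}, deals with both points.

Two restrictions should be kept in mind. The lower bound counts all memory that is written and later read, so a message table used as scratch space is charged as workspace. (Borrowed memory is known to break some time-space lower bounds \cite{MSW}.) Also, for the task of sending a message by an arbitrary algorithm, our bounds match only when $O(\log n)$ variables are summed out, as in a step of variable elimination. For smaller separators the full lower bound applies to architectures that form every entry of the product. These include Shafer-Shenoy, Hugin, ARCH-1 and ARCH-2.

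Section \ref{sec:prelim} sets out the definitions and Section \ref{sec:main} states the main theorem. Section \ref{sec:lower} proves the lower bound and Section \ref{sec:upper} gives the matching algorithm. Section \ref{sec:eval} derives the three consequences above. Section \ref{sec:plain} treats plain tables, and Section \ref{sec:impl} supplies the implementation details.

\sep
\section{Preliminaries}\label{sec:prelim}

\subsection{Basic Notation}
Logarithms are to base $2$. We write $\pow{X}$ for the power-set of $X$, $H$ for the binary entropy function, $\Ent$ for the Shannon entropy of a random variable, and
\[
B(s,j):=\sum_{l=0}^{j}\binom{s}{l}.
\]
Note that $B$ is non-decreasing in both arguments. As in \cite{Pas}, a \textit{straddle-set} is a family of sets that is closed under taking subsets.

\subsection{Potentials}
We follow \cite{Pas} in identifying a labelling of boolean variables with the set of variables labelled $1$. A \textit{potential} with \textit{scope} $D$ is then a map $\pow{D}\to\mathbb{R}^+$.

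Throughout, $C$ is a set of $n\ge1$ variables and $\Upsilon_1,\dots,\Upsilon_k$ are potentials with scopes $D_1,\dots,D_k\subseteq C$. Scopes may repeat, and $1\le k\le 2^{O(n)}$. The product $\Gamma$, and its marginal on a set $W\subseteq C$, are
\[
\Gamma(Z):=\prod_{i=1}^k\Upsilon_i(Z\cap D_i),\qquad
\marg{\Gamma}{W}(Y):=\sum_{Z\subseteq C:\,Z\cap W=Y}\Gamma(Z).
\]
An input is \textit{two-valued} if every entry of every $\Upsilon_i$ is $1$ or $2$. A \textit{random input} is a uniformly random two-valued input.

\subsection{Scopes}
For $A\subseteq C$ and $0\le j\le n$ put
\[
d_i:=|D_i|,\qquad N:=\sum_{i=1}^k2^{d_i},\qquad
\mu(A):=|\{i:A\subseteq D_i\}|,\qquad
m_j:=\sum_{i=1}^k\binom{d_i}{j}\Big/\binom{n}{j}.
\]
Thus $\sum_A\mu(A)=N$, and $m_j$ is the mean of $\mu$ over the sets of size $j$. This mean depends only on the sizes of the scopes.

\begin{definition}{\bf Spread scopes:}
The scopes are \textit{spread} if $\mu(A)\ge m_{|A|}/2$ for every $A\subseteq C$ with $m_{|A|}\ge 8n$.
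\end{definition}

Any list of scopes that is invariant under the permutations of $C$ is spread. So are almost all lists with prescribed sizes:

\begin{lemma}\label{lem:spread}
If each $D_i$ is an independent uniformly random set of size $d_i$, then the scopes are spread with probability at least $1-(2/e)^n$.
\end{lemma}
\begin{proof}
For fixed $A$, $\mu(A)$ is a sum of independent indicators and has mean $m:=m_{|A|}$. If $m\ge8n$, the Chernoff bound gives $\Pr(\mu(A)<m/2)\le e^{-m/8}\le e^{-n}$. There are $2^n$ sets $A$.
\end{proof}

\subsection{Machines and Probe Programs}
A \textit{machine} is a random access machine whose word length is a sufficiently large constant multiple of $n$. It has a write-only output stream and a \textit{workspace}, which comprises all its other writable memory. Its input is one read-only table for each $\Upsilon_i$. The \textit{format} of this table is an arbitrary encoding of $\Upsilon_i$, which may depend on the scopes but not on the values of the other potentials. The machine may also have a read-only index that depends only on the scopes and the workspace bound. For general real potentials we count unit-cost arithmetic, as in \cite{Pas}. On two-valued inputs our algorithms need only ordinary words (Section \ref{sec:impl}).

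We prove the lower bound in a stronger model.

\begin{definition}{\bf Probe program:}
A \textit{probe program} is a finite directed graph with a start node. Each non-terminal node makes a \textit{probe}: it evaluates an arbitrary boolean function of one of the $\Upsilon_i$, and the answer selects one of two outgoing edges. Each edge carries a list, possibly empty, of outputs. The \textit{space} of the program is the logarithm of its number of nodes. A randomised program is a probability distribution on programs. Space and probes are measured in the worst case.
\end{definition}

A machine with $S$ words of workspace and time $T\le2^{O(n)}$ yields a probe program with space $O(nS)$ and $O(nT)$ probes. The nodes are the configurations of the machine, and each word of input is read one bit at a time. For a randomised machine, fix its random bits and include the step number in the configuration.

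\sep
\section{The Product at a Vertex}\label{sec:main}
We study the following task.

\begin{operation}\label{op}
Given $\Upsilon_1,\dots,\Upsilon_k$, output the pair $(Z,\Gamma(Z))$ for every $Z\subseteq C$. The order of the outputs is free and may depend on the input.
\end{operation}

For lower bounds we ask for less. An output $(Z,v)$ is \textit{accurate} if $|v/\Gamma(Z)-1|<1/3$. A program \textit{succeeds} if every $Z$ occurs in some output and all its outputs are accurate. On a two-valued input $\Gamma(Z)$ is a power of two, so an accurate output determines it exactly.

Each of the four architectures of the introduction performs Operation \ref{op} if we regard an entry as output when it is formed. Shafer-Shenoy propagation and ARCH-1 form $\Gamma(Z)$ in their inner loops, Hugin propagation tabulates it, and ARCH-2 reaches it in the base case of the function {\bf transform2}.

\begin{definition}{\bf The tradeoff function:}
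For an integer $S$ with $1\le S\le2^n$,
\[
\tau(S):=\max\left\{m_j\,S\,2^{n-s}\ :\ 0\le j\le s\le n,\ B(s,j)\ge S\right\}.
\]
\end{definition}

The intuition is as follows. On a subcube of dimension $s$, the p-dual of $\Gamma$ has $B(s,j)$ entries indexed by sets of size at most $j$. Each typically depends on about $m_j$ or more potentials. When these entries overflow the workspace, about $S$ of them must be fetched afresh for each of the $2^{n-s}$ subcubes.

\begin{theorem}\label{thm:main}
Let $S$ be an integer with $1\le S\le 2^n$.
\begin{enumerate}
\item[(a)] For all scopes, Operation \ref{op} can be performed by a deterministic machine with $O(nS)$ words of workspace and
\[
O\big(n2^n+N+n\tau(S)\big)
\]
arithmetic operations and table reads. The running time is at most $O(n)$ times this bound. The table for $\Upsilon_i$ has exactly $2^{d_i}$ entries and is obtained from the plain table, in place, by at most $d_i2^{d_i}$ divisions. The index has $O(N+nS)$ words.
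\item[(b)] Suppose that the scopes are spread. Consider a randomised probe program of space at most $S/2-1$ that succeeds with probability at least $2/3$ on a random input. Then the program makes at least $N/6$ probes. If $\tau(S)\ge8n2^n$, it also makes at least $\tau(S)/8$ probes.
\end{enumerate}
\end{theorem}

A machine needs $2^n$ steps to write its output, which covers the case $\tau(S)<8n2^n$. Hence, for spread scopes, the optimal time is $2^n+N+\tau(S)$ up to factors $n^{O(1)}$ in time and workspace. By Lemma \ref{lem:spread}, this is both the worst case and the typical case for every list of scope sizes.

\sep
The theorem transfers to the sending of a message.

\begin{corollary}\label{cor:message}
Let $\emptyset\ne W\subseteq C$ and $r:=|C\setminus W|$. Consider the bounds of Theorem \ref{thm:main} for the variable set $W$ and the scopes $D_i\cap W$. The entries of $\marg{\Gamma}{W}$ can be output with $O(2^r)$ times the time and workspace in (a). If these scopes are spread, the bounds in (b) hold for every program that, on each two-valued input, outputs all entries of $\marg{\Gamma}{W}$ with relative error below $1/3$ with probability at least $2/3$.
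\end{corollary}
\begin{proof}
Fixing the variables in $C\setminus W$ gives an instance of Operation \ref{op} on $W$. Store each slice of each table in the format of (a). The algorithm of Section \ref{sec:upper} outputs its entries in an order that does not depend on their values. So we can run the $2^r$ instances in step and add their outputs. For the lower bound, take potentials that do not depend on the variables outside $W$. The marginal is then $2^r$ times their product on $W$.
\end{proof}

\sep
\section{The Lower Bound}\label{sec:lower}
In this section we prove Theorem \ref{thm:main}(b). All probabilities refer to a random input. By averaging, we may assume that the program is deterministic.

For $A\subseteq C$ define $\chi_A:\pow{C}\to\Ftwo$ by letting $\chi_A(Z)=1$ exactly when $A\subseteq Z$. These functions form a basis, since their matrix of values is unitriangular. Write $\Upsilon_i=2^{f_i}$, regard $f_i$ as a map into $\Ftwo$, and expand it as $f_i=\sum_{A\subseteq D_i}c_{i,A}\chi_A$. The $N$ coefficients $c_{i,A}$ are independent uniform bits. An accurate output for $Z$ determines the value at $Z$ of
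\begin{equation}\label{eq:f}
f:=(\log\Gamma)\bmod 2=\sum_{A\subseteq C}c_A\chi_A,\qquad\text{where } c_A:=\sum_{i:A\subseteq D_i}c_{i,A}.
\end{equation}

\subsection{Standard Sets}
The entries that a program outputs together need not form a subcube. We handle an arbitrary family $P\subseteq\pow{C}$ by means of its standard monomials, a classical tool (see \cite{ARS}).

Number the variables, identify each subset of $C$ with an $n$-bit integer, and order the subsets accordingly. Call $A$ \textit{standard} for $P$ if $\chi_A|_P$ is not in the span of $\{\chi_{A'}|_P:A'<A\}$.

\begin{lemma}\label{lem:standard}
The standard sets for $P$ form a straddle-set of size $|P|$. If $A$ is standard, then $c_A$ is determined by $f|_P$ and the coefficients $c_{A'}$ with $A'>A$.
\end{lemma}
\begin{proof}
The functions $\chi_A|_P$ with $A$ standard are a greedily chosen basis of $\Ftwo^P$, so there are $|P|$ of them. In this basis, $\chi_{A'}|_P$ involves only standard sets $A\le A'$. By \eqref{eq:f}, the coordinate of $f|_P$ at a standard set $A$ is therefore $c_A$ plus a fixed linear combination of the $c_{A'}$ with $A'>A$.

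Now suppose that $A$ is not standard and $x\notin A$. On $P$, the function $\chi_A$ is a sum of functions $\chi_{A'}$ with $A'<A$. Multiplying by $\chi_{\{x\}}$ expresses $\chi_{A\cup\{x\}}$ as a sum of functions $\chi_{A'\cup\{x\}}$, and $A'\cup\{x\}<A\cup\{x\}$. So $A\cup\{x\}$ is not standard.
\end{proof}

Every large straddle-set has many small members. This is a combinatorial form of a known bound on the rank of low-degree polynomials on a set of points \cite{KS,BHL}.

\begin{lemma}\label{lem:small}
Let $0\le j\le s$. A straddle-set $\zeta$ with $|\zeta|\ge2^s$ has at least $B(s,j)$ members of size at most $j$.
\end{lemma}
\begin{proof}
We use the following case of the Kruskal-Katona theorem \cite{Kr,Ka}: if $t\le l\le s$, then any $\binom sl$ distinct sets of size $l$ have, between them, at least $\binom st$ subsets of size $t$.

Suppose that the conclusion fails. Then for some $t\le j$, $\zeta$ has fewer than $\binom st$ members of size $t$. Hence it has no member of size $s$ or more, and it has fewer than $\binom sl$ members of size $l$ whenever $j<l<s$. So $|\zeta|<B(s,j)+\sum_{l>j}\binom sl=2^s$, a contradiction.
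\end{proof}

\sep
\subsection{Rectangles}
A \textit{rectangle} is a set of two-valued inputs of the form $R_1\times\dots\times R_k$, where $R_i$ is a set of possible values of $\Upsilon_i$. The inputs consistent with any sequence of probes and answers form a rectangle. The next lemma expresses that a coefficient shared among $\theta$ potentials costs $\theta$ probes to predict, whatever the probes ask.

\begin{lemma}\label{lem:rect}
Let $\theta\ge1$, and suppose that at least $r$ of the standard sets $A$ for $P$ have $\mu(A)\ge\theta$. Then for every non-empty rectangle $R$ and every $y:P\to\Ftwo$,
\[
\Pr\big(R\text{ and }f|_P=y\big)\le 2^{-r}\Pr(R)^{1-1/\theta}.
\]
\end{lemma}
\begin{proof}
Let $E$ be the event on the left, which we may assume is non-empty. Take all entropies under the uniform distribution on $E$. With indices ranging over the coefficients that exist, put
\begin{align*}
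u_{i,A}&:=1-\Ent\big(c_{i,A}\ \big|\ (c_{i,A'})_{A'>A}\big),\qquad\qquad u_A:=\sum_{i:A\subseteq D_i}u_{i,A},\\
v_A&:=\mu(A)-\Ent\big((c_{i,A})_{i}\ \big|\ (c_{i',A'})_{i',\,A'>A}\big).
\end{align*}
So $u_{i,A}\ge0$ conditions on the higher coefficients of $\Upsilon_i$ only, while $v_A$ conditions on those of all the potentials. The chain rule gives
\begin{align}
\sum_Av_A&=N-\log|E|=-\log\Pr(E),\label{eq:v}\\
\sum_Au_A&=\sum_i\big(2^{d_i}-\Ent(\Upsilon_i)\big)\ge\sum_i\big(2^{d_i}-\log|R_i|\big)=-\log\Pr(R).\label{eq:u}
\end{align}
Entropy is subadditive and is not increased by conditioning. Hence, for every $A$,
\begin{equation}\label{eq:all}
v_A\ge u_A\ge(1-1/\theta)u_A.
\end{equation}

Now let $A$ be standard with $\mu(A)\ge\theta$. Choose $i_0$ with $A\subseteq D_{i_0}$ and $u_{i_0,A}\le u_A/\theta$. On $E$ the function $f|_P$ is fixed. So, by Lemma \ref{lem:standard}, the sum $c_A$ is determined by the higher coefficients. The bit $c_{i_0,A}$ is then determined by those coefficients together with the other bits $c_{i,A}$. We may therefore omit it before applying subadditivity, which gives
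\begin{equation}\label{eq:heavy}
v_A\ge\mu(A)-\sum_{i\ne i_0:\,A\subseteq D_i}(1-u_{i,A})=1+u_A-u_{i_0,A}\ge1+(1-1/\theta)u_A.
\end{equation}
Sum \eqref{eq:heavy} over $r$ such sets and \eqref{eq:all} over all other sets. By \eqref{eq:v} and \eqref{eq:u} we obtain $-\log\Pr(E)\ge r-(1-1/\theta)\log\Pr(R)$.
\end{proof}

\sep
\subsection{From Decision Trees to Programs}
A \textit{decision tree} is a probe program whose graph is a tree. It \textit{$s$-wins} on an input if it gives outputs for at least $2^s$ distinct sets and all its outputs are accurate.

\begin{lemma}\label{lem:tree}
Let $0\le j\le s\le n$ and $\theta\ge1$, and suppose that $\mu(A)\ge\theta$ whenever $|A|\le j$. Then a decision tree of depth at most $h$ $s$-wins with probability at most $2^{h/\theta-B(s,j)}$.
\end{lemma}
\begin{proof}
The reachable leaves $\ell$ partition the inputs into at most $2^h$ rectangles $R_\ell$. Consider a leaf at which the tree can win, and let $P$ be the family of sets output on the path to it. Winning there requires $f|_P=y$ for a function $y$ determined by the leaf. By Lemmas \ref{lem:standard} and \ref{lem:small}, at least $B(s,j)$ standard sets for $P$ have size at most $j$. Lemma \ref{lem:rect} now bounds the winning probability by
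\[
2^{-B(s,j)}\sum_\ell\Pr(R_\ell)^{1-1/\theta}\le2^{-B(s,j)}\,(2^h)^{1/\theta}.
\]
The inequality follows from concavity and $\sum_\ell\Pr(R_\ell)=1$.
\end{proof}

The following step is the argument of Borodin and Cook \cite{BC}.

\begin{lemma}\label{lem:stages}
Let $h\ge1$ be an integer and $0\le s\le n$. Suppose that every decision tree of depth at most $h$, with probes from a given class, $s$-wins with probability at most $\epsilon$. Then a program of space $\sigma$ that makes at most $h2^{n-s}$ probes from that class succeeds with probability at most $2^\sigma\epsilon$.
\end{lemma}
\begin{proof}
Cut a successful run into at most $2^{n-s}$ stages of at most $h$ probes each. Some stage gives outputs for at least $2^s$ distinct sets. So, for some node, the decision tree obtained by unfolding the program for $h$ probes from that node $s$-wins on this input. Take a union bound over the $2^\sigma$ nodes.
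\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Suppose that $\tau(S)\ge8n2^n$, and let $(s,j)$ attain the maximum that defines $\tau(S)$. Since $S\le B(s,j)\le2^s$, we have $m_j\ge\tau(S)/2^n\ge8n$. Put $\theta:=m_j/2$. As the scopes are spread, $\mu(A)\ge\theta$ for all sets of size $j$, and hence for all smaller sets.

Let $h:=\lfloor\theta S/2\rfloor\ge\theta S/4$. By Lemma \ref{lem:tree}, a tree of depth at most $h$ $s$-wins with probability at most $2^{-S/2}$. By Lemma \ref{lem:stages}, a program of space at most $S/2-1$ with at most $h2^{n-s}$ probes succeeds with probability at most $1/2$. So our program makes more than
\[
h2^{n-s}\ge m_jS2^{n-s}/8=\tau(S)/8
\]
probes.

For the bound $N/6$, fix $i$ and all potentials other than $\Upsilon_i$. A run is now determined by the answers to the probes of $\Upsilon_i$, so at most $2^{2^{d_i}-1}$ runs make fewer than $2^{d_i}$ such probes. A successful run determines $\Gamma$, and hence $\Upsilon_i$, which has $2^{2^{d_i}}$ equally likely values. The probability of succeeding with fewer than $2^{d_i}$ probes of $\Upsilon_i$ is therefore at most $1/2$. Averaging over the other potentials, the program makes at least $2^{d_i}$ probes of $\Upsilon_i$ with probability at least $2/3-1/2=1/6$. Summing over $i$, the expected number of probes is at least $N/6$.
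\end{proof}

\sep
\section{The Matching Algorithm}\label{sec:upper}
In this section we prove Theorem \ref{thm:main}(a), leaving the index and the addressing of tables to Section \ref{sec:impl}.

\subsection{The Partial p-Dual}
\begin{definition}{\bf The partial p-dual:}
For a potential $\Phi$ and disjoint subsets $A,Y$ of its scope,
\[
\pd{\Phi}{A}{Y}:=\prod_{U\subseteq A}\Phi(U\cup Y)^{(-1)^{|U|}}.
\]
\end{definition}

Taking $A=\emptyset$ gives the plain entry $\Phi(Y)$, and taking $Y=\emptyset$ gives the p-dual. The next lemma consists of two identities of \cite[Section 6.1]{Pas}, applied to a slice of the potential.

\begin{lemma}\label{lem:pd}
For disjoint $A,Y$ and a variable $x\notin A\cup Y$,
\begin{align}
\pd{\Phi}{A\cup\{x\}}{Y}\cdot\pd{\Phi}{A}{Y\cup\{x\}}&=\pd{\Phi}{A}{Y}.\label{eq:step}
\end{align}
For all disjoint $A,Y\subseteq C$,
\begin{align}
\pd{\Gamma}{A}{Y}&=\prod_{i:A\subseteq D_i}\pd{\Upsilon_i}{A}{Y\cap D_i}.\label{eq:prod}
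\end{align}
\end{lemma}
\begin{proof}
In the product that defines $\pd{\Phi}{A\cup\{x\}}{Y}$, the sets $U$ without $x$ contribute $\pd{\Phi}{A}{Y}$ and the others contribute $1/\pd{\Phi}{A}{Y\cup\{x\}}$. This is \eqref{eq:step}. For \eqref{eq:prod}, expand $\Gamma$ and collect the terms of each $\Upsilon_i$. If some $x\in A$ lies outside $D_i$, then the terms for $U$ and $U\cup\{x\}$ cancel for every $U\subseteq A\setminus\{x\}$. Otherwise the terms multiply to $\pd{\Upsilon_i}{A}{Y\cap D_i}$.
\end{proof}

\sep
\subsection{The Stopped Format}
Fix an ordering $x_1,\dots,x_n$ of $C$, to be chosen later, and let $F_s:=\{x_1,\dots,x_s\}$. The pairs $(s,A)$ with $0\le s\le n$ and $A\subseteq F_s$ form a binary tree. Its root is $(0,\emptyset)$, and the children of $(s,A)$ are $(s+1,A)$ and $(s+1,A\cup\{x_{s+1}\})$. We call $s$ the \textit{level} of the pair.

\begin{definition}{\bf Inner pairs and stops:}
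A pair $(s,A)$ is \textit{inner} if $s<n$ and $B(s,|A|)<S$. It is \textit{active} if it is the root or a child of an inner pair. A \textit{stop} is an active pair that is not inner.
\end{definition}

Since $B$ is monotone, the parent of an inner pair is inner, so inner pairs are active. If $j$ is the largest value of $|A|$ among the inner pairs at level $s$, then there are $B(s,j)<S$ such pairs. Each level therefore has at most $2S$ active pairs.

For $X\subseteq C$, the path $(s,X\cap F_s)$, $s=0,\dots,n$, contains exactly one stop. Let $s(X)$ be its level.

\begin{definition}{\bf The stopped format:}
The table $t_i$ for $\Upsilon_i$ holds, for each $X\subseteq D_i$, the number
\[
t_i(X):=\pd{\Upsilon_i}{X\cap F_{s(X)}}{X\setminus F_{s(X)}}.
\]
\end{definition}

The table is built in place as follows.

\begin{algorithm}{\bf format}$(\Upsilon_i)$:\newline
Start with $t_i=\Upsilon_i$. For $s=0,\dots,n-1$ in turn, and for each $X\subseteq D_i$ such that $x_{s+1}\in X$ and $(s,X\cap F_s)$ is inner, set
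$t_i(X)\leftarrow t_i(X\setminus\{x_{s+1}\})/t_i(X)$.
\end{algorithm}

After $s$ rounds we have $t_i(X)=\pd{\Upsilon_i}{X\cap F_q}{X\setminus F_q}$ with $q=\min(s,s(X))$. Indeed, this expression changes in the next round only if $s(X)>s$ and $x_{s+1}\in X$. In that case $s(X\setminus\{x_{s+1}\})>s$ too, and the update is \eqref{eq:step}. Only the $d_i$ rounds with $x_{s+1}\in D_i$ perform divisions, so there are at most $d_i2^{d_i}$ divisions in all.

\sep
\subsection{Performing Operation \ref{op}}
The workspace holds one register $g(s,A)$ for each active pair. We use a recursive function {\bf visit}:
\begin{itemize}
\item Its arguments are a level $s$ and a set $Y\subseteq C\setminus F_s$.
\item It outputs $(Z,\Gamma(Z))$ for every $Z$ with $Z\setminus F_s=Y$.
\item It writes only to registers at levels $s$ and below.
\end{itemize}
Operation \ref{op} is the call {\bf visit}$(n,\emptyset)$.

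\begin{algorithm}\label{alg:visit}{\bf visit}$(s,Y)$:
\begin{enumerate}
\item\label{st:load} For each stop $(s,A)$ at level $s$, set $g(s,A)\leftarrow\prod_{i:A\subseteq D_i}t_i\big(A\cup(Y\cap D_i)\big)$.
\item\label{st:inherit} For each inner pair $(s,A)$ at level $s$, set
\[
g(s,A)\leftarrow\begin{cases}g(s+1,A)&\text{if }x_{s+1}\notin Y,\\ g(s+1,A)/g(s+1,A\cup\{x_{s+1}\})&\text{if }x_{s+1}\in Y.\end{cases}
\]
\item If $s=0$, output $(Y,g(0,\emptyset))$. Otherwise run {\bf visit}$(s-1,Y)$ and then {\bf visit}$(s-1,Y\cup\{x_s\})$.
\end{enumerate}
\end{algorithm}

To prove correctness, we show by downward induction on $s$ that, after Step \ref{st:inherit},
\begin{equation}\label{eq:inv}
g(s,A)=\pd{\Gamma}{A}{Y}\qquad\text{for every active pair $(s,A)$ at level $s$.}
\end{equation}
Suppose first that $(s,A)$ is a stop. For $A\subseteq D_i$, the set $X:=A\cup(Y\cap D_i)$ has $X\cap F_s=A$, so $s(X)=s$ and $t_i(X)=\pd{\Upsilon_i}{A}{Y\cap D_i}$. Then \eqref{eq:inv} follows from \eqref{eq:prod}. This covers all active pairs at level $n$.

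Suppose next that $(s,A)$ is inner. Both its children are active. Their registers were set by the calling instance {\bf visit}$(s+1,Y\setminus\{x_{s+1}\})$ and have not changed since. Then \eqref{eq:inv} follows from the inductive hypothesis and \eqref{eq:step}.

At level $0$ the value output is therefore $\pd{\Gamma}{\emptyset}{Y}=\Gamma(Y)$.

\sep
\subsection{Time and Space Complexity}
There are at most $2(n+1)S$ registers, and the recursion has depth $n+1$. So the workspace is $O(nS)$.

There are $2^{n-s}$ calls at level $s$, and each sets at most $2^s$ registers. Apart from the products in Step \ref{st:load}, the algorithm thus uses $O(n2^n)$ operations. Those products use one read and one multiplication for each of their terms, of which there are
\begin{equation}\label{eq:reads}
L:=\sum_{\text{stops }(s,A)}2^{n-s}\mu(A).
\end{equation}
The stops at level $n$ contribute at most $\sum_A\mu(A)=N$.

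To bound the rest, choose the ordering of $C$ uniformly at random. Whether a pair is a stop depends only on its level and on the positions of its elements in the ordering. For a fixed set of $j$ positions, the corresponding set $A$ is a uniformly random set of size $j$, so $\mu(A)$ has mean $m_j$. A stop at a level $s<n$ satisfies $B(s,j)\ge S$, so its expected contribution is
\[
2^{n-s}m_j\le\tau(S)/S.
\]
There are at most $2nS$ such stops. Hence the mean of $L$ is at most $N+2n\tau(S)$, and some ordering meets this bound. This gives the operation count in Theorem \ref{thm:main}(a).

When $S=1$ the root is the only stop. The tables are then plain, and Algorithm \ref{alg:visit} forms the product just as ARCH-1 does. When $S=2^n$ all stops are at level $n$, and the tables are the p-duals of ARCH-2.

\sep
\section{Evaluating the Tradeoff}\label{sec:eval}
Let $T^*(S)$ be the least running time of a machine with $S$ words of workspace that succeeds with probability at least $2/3$ on every two-valued input. The formats may be chosen freely. In this section $n$ tends to infinity through values for which the stated sizes are integers.

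Fix $0<\delta<1$. The function $2^z-\delta^z$ increases from $0$ at $z=0$ to $2-\delta$ at $z=1$. So there is a unique $\beta=\beta(\delta)>1$ with
\[
2^{1/\beta}=1+\delta^{1/\beta}.
\]
Put $\lambda:=\delta^{1/\beta}$ and $\alpha:=\lambda/(1+\lambda)$. Since $H(\alpha)=\log(1+\lambda)-\alpha\log\lambda$, we have
\begin{equation}\label{eq:alpha}
\beta H(\alpha)=1+\alpha\log(1/\delta).
\end{equation}
For $\delta=1/2$, the number $2^{1/\beta}$ is the golden ratio, $\beta=1.4404\ldots$ and $H(\alpha)=0.959\ldots$.

\begin{lemma}\label{lem:beta}
Let $S\ge2$. The implied constants below depend only on $\delta$.
\begin{enumerate}
\item If $B(s,j)\ge S$ then $\delta^j2^{-s}\le S^{-\beta}$.
\item There are integers $0\le j\le s$ with $B(s,j)\ge S$, $2^{sH(\alpha)}=O(S\log S)$ and $\delta^j2^{-s}=\Omega\big((S\log S)^{-\beta}\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
\begin{enumerate}
\item Since $\lambda<1$, we have $S\le B(s,j)\le\lambda^{-j}(1+\lambda)^s=(\delta^{-j}2^s)^{1/\beta}$.
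\item For $j:=\lfloor\alpha s\rfloor$, Stirling's formula gives $\binom sj\ge c\,2^{sH(\alpha)}/(s+1)$ for some constant $0<c\le1$. Take the least $s$ for which the right side is at least $S$. Then $2^{sH(\alpha)}=O(S\log S)$. By \eqref{eq:alpha}, $\delta^j2^{-s}\ge\delta^{\alpha s}2^{-s}=2^{-\beta sH(\alpha)}$.\qedhere
\end{enumerate}
\end{proof}

We begin with small workspaces.

\begin{corollary}\label{cor:power}
Suppose that there are $k=2^{\Theta(n)}$ spread scopes, each of size $\delta n$.
\begin{enumerate}
\item If $S\le n^{O(1)}$ then $T^*(S)\ge k2^n/n^{O(1)}$.
\item If $n^{\omega(1)}\le S\le2^{o(n)}$ then $T^*(S)=k2^n/S^{\beta(\delta)-1+o(1)}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Put $d:=\delta n$. We have $m_j\le k\delta^j$ for all $j$, and $m_j\ge k\delta^j(1-j/d)^j$ for $j\le d$. The first part of Lemma \ref{lem:beta} gives $\tau(S)\le k2^nS^{1-\beta}$. If $S\to\infty$ and $\log S=o(n)$, then the pair in the second part has $j\le s=O(\log S)=o(n)$. So $(1-j/d)^j=S^{-o(1)}$ and
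\[
\tau(S)=k2^nS^{1-\beta-o(1)}.
\]
This exceeds $8n2^n+N$ for large $n$. The lower bounds follow from Theorem \ref{thm:main}(b) with $n^2S$ in place of $S$. The upper bound follows from Theorem \ref{thm:main}(a) with $\lfloor S/n^2\rfloor$ in place of $S$.
\end{proof}

Next we give scopes on which the time of ARCH-2 requires a workspace whose exponent is close to that of the input size.

\begin{corollary}\label{cor:large}
Fix $0<\kappa<1/2$ and take $2^{\kappa n}$ spread scopes of size $(1-\kappa)n$, so that $N=2^n$. For large $n$, a probe program of space at most $2^{(1-2\kappa)n-3}$ that succeeds with probability at least $2/3$ on a random input makes at least $2^{(1+\kappa^2)n-4}$ probes.
\end{corollary}
\begin{proof}
Put $c:=\kappa n$, $s:=n-2c$, $j:=\lfloor s/2\rfloor$ and $S:=2^{s-1}\le B(s,j)$. Then
\[
m_j=2^c\binom{n-j}{c}\Big/\binom nc\ \ge\ 2^c\left(1-\frac{j}{n-c}\right)^{c}\ \ge\ (1-\kappa)^{-c}\ \ge\ 2^{\kappa^2n}.
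\]
Hence $\tau(S)\ge2^{(1+\kappa^2)n-1}$, and Theorem \ref{thm:main}(b) applies.
\end{proof}

Finally, the \textit{full family} has one scope for each subset of $C$. On this family the golden ratio exponent persists for exponentially large workspaces.

\begin{corollary}\label{cor:full}
For the full family and $n^2\le S\le2^{0.9n}$, $T^*(S)$ is within a factor $n^{O(1)}$ of $4^n/S^{\beta(1/2)-1}=4^n/S^{0.4404\ldots}$.
\end{corollary}
\begin{proof}
Here $\mu(A)=m_{|A|}=2^{n-|A|}$ and $N=3^n$, so the scopes are spread. Apply Lemma \ref{lem:beta} with $\delta=1/2$ to any $S'$ with $2\le S'\le n^22^{0.9n}$. The pair that it provides has $s\le n$ for large $n$, since $H(\alpha)>0.9$. So $\tau(S')$ is within a factor $n^{O(1)}$ of $4^n(S')^{1-\beta}$, and $\tau(1)=4^n$. This dominates $3^n$, because $0.9(\beta-1)<\log(4/3)$. Now apply Theorem \ref{thm:main} as in the proof of Corollary \ref{cor:power}.
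\end{proof}

\sep
\section{Plain Tables}\label{sec:plain}
The lower bounds above hold in particular when each potential is stored as a plain table. We now show that, on the full family, plain tables cannot attain them. A \textit{plain probe} reads one entry of one two-valued potential.

\begin{theorem}\label{thm:plain}
Take the full family and let $1\le s\le n$.
\begin{enumerate}
\item[(a)] From plain tables, Operation \ref{op} can be performed with $O(2^s)$ words of workspace and $O(n4^n(3/4)^s)$ arithmetic operations and reads.
\item[(b)] A randomised program of space at most $2^{s-1}-1$ that makes only plain probes, and succeeds with probability at least $2/3$ on a random input, makes at least $\frac13\,4^n(3/4)^s$ probes.
\end{enumerate}
\end{theorem}

In the range of Corollary \ref{cor:full}, the optimal time with plain tables is therefore within a factor $n^{O(1)}$ of $4^n/S^{\log(4/3)}=4^n/S^{0.4150\ldots}$.

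The entries of the input are indexed by the \textit{cells} $(D,Y)$ with $Y\subseteq D\subseteq C$. A cell \textit{detects} a function $g:\pow{C}\to\Ftwo$ if $\sum_{Z:Z\cap D=Y}g(Z)\ne0$. The following lemma bounds the generalised Hamming weights of a product of parity-check codes; compare \cite{WY}.

\begin{lemma}\label{lem:detect}
Let $a:=\log(3/2)$. If $V$ is a $v$-dimensional space of functions $\pow{C}\to\Ftwo$, then at least $2^nv^a$ cells detect some member of $V$.
\end{lemma}
\begin{proof}
We use induction on the number of variables. With no variables there is one cell and $v\le1$, so the claim holds. Otherwise choose $x\in C$. For $Z\subseteq C\setminus\{x\}$ put $g_-(Z):=g(Z)$ and $g_+(Z):=g(Z\cup\{x\})$. The cells fall into three classes, according as $x\in D\setminus Y$, $x\in Y$ or $x\notin D$. These act as the cells of $C\setminus\{x\}$ do on $g_-$, $g_+$ and $g_-+g_+$ respectively.

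Let $v_1\le v_2\le v_3$ be the dimensions of the images of $V$ under these three maps. Any two of the maps determine $g$, so $v_1+v_2\ge v$. By the inductive hypothesis it suffices to show that $v_1^a+v_2^a+v_3^a\ge2v^a$. If $v_1\ge v/2$, the sum is at least $3(v/2)^a=2v^a$. Otherwise it is at least $v_1^a+2(v-v_1)^a$. This expression is concave in $v_1$ and equals $2v^a$ at both $v_1=0$ and $v_1=v/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:plain}]
(a) We apply the idea of ARCH-2 to one subcube at a time, in the manner of \cite{BHKK}. Fix $F\subseteq C$ with $|F|=s$, and treat each $Y\subseteq C\setminus F$ in turn. Start with a table of ones on $\pow{F}$. For each $i$, read the entries $\Upsilon_i(U\cup(Y\cap D_i))$ with $U\subseteq D_i\cap F$. Convert them by \eqref{eq:step} into the numbers $\pd{\Upsilon_i}{A}{Y\cap D_i}$ with $A\subseteq D_i\cap F$, and multiply these into the table. By \eqref{eq:prod} the table finally holds $\pd{\Gamma}{A}{Y}$ for all $A\subseteq F$. Another $s$ rounds of \eqref{eq:step} give $\Gamma(U\cup Y)$ for all $U\subseteq F$. The number of reads is
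\[
2^{n-s}\sum_{D\subseteq C}2^{|D\cap F|}=4^{n-s}3^s,
\]
and the number of arithmetic operations is $O(n)$ times this.

(b) Put $h:=2^{n-s+1}3^{s-1}-1$ and consider a decision tree of depth at most $h$ with plain probes. Take a leaf whose path gives outputs for a family $P$ with $|P|\ge2^s$. Let $V$ be the space of functions that vanish outside $P$ and are not detected by any cell left unread on this path. Since $h<2^n(2^{s-1})^a$, Lemma \ref{lem:detect} gives $\dim V<2^{s-1}$.

Conditional on reaching the leaf, the unread bits $f_i(Y)$ are independent and uniform. The vector $f|_P$ is an affine function of them, of rank $|P|-\dim V>2^{s-1}$. So the tree $s$-wins with probability at most $2^{-2^{s-1}}$. By Lemma \ref{lem:stages}, the program needs more than $h2^{n-s}\ge4^{n-s}3^{s-1}$ probes.
\end{proof}

\sep
\section{Implementation Details}\label{sec:impl}

\subsection{The Index}
The index for Algorithm \ref{alg:visit} lists the active pairs level by level, with pointers to their children. For each stop $(s,A)$ it also lists the indices $i$ with $A\subseteq D_i$. Distinct stops have distinct sets $A$, since $(s,A)$ is an ancestor of $(s',A)$ when $s<s'$. These lists therefore have total length at most $\sum_A\mu(A)=N$, and the index has $O(N+nS)$ words. The address of $t_i(A\cup(Y\cap D_i))$ is found from the bit vectors of $A$, $Y$ and $D_i$ in $O(n)$ steps. This completes the proof of Theorem \ref{thm:main}(a).

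The index for a given ordering can be built in time $n^{O(1)}(N+S)$, and the value of $L$ in \eqref{eq:reads} can be read from it. By Markov's inequality, a random ordering has $L\le2(N+2n\tau(S))$ with probability at least $1/2$. A suitable ordering is thus found in an expected constant number of trials, before any potential is known.

\subsection{Number Sizes and Zeros}
On two-valued inputs, every number used by our algorithms for Operation \ref{op} is a power of two whose exponent has absolute value at most $k2^n$. Storing the exponent takes one word. The upper and lower bounds therefore apply to the same machine.

Algorithm \ref{alg:visit} only multiplies and divides, so it works in any abelian group. Zeros can be handled with the multi-zero conscious numbers of \cite[Section 7]{Pas}. Work in $\mathbb{R}^+\times\mathbb{Z}$, represent $v>0$ by $(v,0)$ and $0$ by $(1,1)$, and read an output $(v,e)$ as zero when $e>0$ and as $v$ otherwise.

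\sep
\section{Conclusion}
We have determined, up to factors polynomial in the size of the vertex, the worst-case time needed to output a product of read-only potentials, for every workspace and every list of scope sizes, when each potential may be stored in its own format. The products formed by ARCH-1 and ARCH-2 are the two extreme cases of one algorithm, which stops the computation of the p-dual early. On spread scopes no other algorithm or format improves on it by more than those factors. On the full family, plain tables are provably slower.

Two questions remain open. One is the exact tradeoff for plain tables with arbitrary scope sizes. The other is whether a message to a small separator is as hard as the whole product for algorithms that do not form its entries.

\sep
\end{document}
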